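# The Cost of Training Once in Multi-Class Fair Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair classifier can be trained under its constraint (in-processing) or derived from a score trained beforehand (post-processing). The appeal of post-processing is that one score should serve any criterion chosen later. Unless the score is assumed close to Bayes-optimal, the known constructions that guarantee this take time exponential in the number of classes $m$. We study two questions: (i) *how much it costs to train once and still match in-processing on every accuracy-fairness frontier*, and (ii) *which algorithm attains this cost*. For constant error and bounded linear criteria, the cost in the statistical query model is $m^{\Theta(\log m)}$. We give an algorithm with this running time for every distribution and every hypothesis class with a cost-sensitive learner. The matching lower bound holds for every black-box trainer and every post-processor. A cheaper trainer can be left with fair accuracy near $0$ where in-processing reaches $3/8$. We also show that multi-class omniprediction has complexity $m^{\Theta(\log m)}$ in this model, even for an explicit class of at most $m$ classifiers. For unrestricted algorithms, polynomial time would solve learning parity with noise in time $2^{O(\sqrt n)}$.

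## 1 Introduction

Common group-fairness criteria, including demographic parity (DP), equal opportunity (EOP) and equalized odds (EO), are linear constraints on confusion matrices. Zhang et al. (2026) characterize the optimal multi-class classifier under such constraints and approach it in two training phases. Their in-processing method calls a cost-sensitive learner and competes with a hypothesis class $\mathcal H$, but it must be rerun for every criterion. Their post-processing method reuses one score, but its guarantee degrades with the $L^1$ distance between that score and the true conditional probabilities. This distance need not be small for any score one can learn.

One would like both advantages: *a single score whose post-processing matches in-processing for every criterion, with no assumption on the distribution*. With binary labels, multicalibration provides such scores (Hu et al., 2023; Globus-Harris et al., 2023). With $m$ classes, the known constructions take time exponential in $m$. To our knowledge, neither a subexponential algorithm nor a superpolynomial lower bound was known.

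We show that the true cost is quasi-polynomial. At constant error and up to a factor polynomial in $m$, preparing for $L$ possible criteria costs

$$\min\{L,\ m^{\log m}\}^{\Theta(1)}.$$

The cost grows polynomially with the number of criteria until it reaches $m^{\Theta(\log m)}$. At that price one score serves all of them.

Our contributions are as follows.

- We separate in-processing from all black-box post-processing, using the 0–1 loss, two groups of equal size and one parity constraint (Theorem 4.1).
- We prove a tight statistical query lower bound, and a cryptographic lower bound, for multi-class omniprediction against a class that can be learned by enumeration (Theorem 4.3).
- We learn, in time $(m|\mathcal A|)^{O(\log m/\varepsilon^2)}$, one score whose plug-in classifiers are $O(\varepsilon)$-optimal for all bounded linear risks and constraints (Theorem 5.3). Here $|\mathcal A|$ is the number of groups.
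- For criteria listed in advance, such as DP, EOP and EO at all levels, polynomial time suffices (Theorem 5.4).

## 2 Related Work

**In-processing and post-processing.** Agarwal et al. (2018) reduce one fair learning task to polynomially many cost-sensitive problems. Woodworth et al. (2017) show that post-processing the best predictor in a class can be suboptimal, which leaves open whether a better score can be trained. The accuracy guarantees of Xian and Zhao (2024), Hou and Zhang (2024) and Zhang et al. (2026) for post-processing require accurate conditional probabilities. Sakata and Fukuchi (2026) learn representations that allow the trade-off to be adjusted after training.

**Omniprediction.** Gopalan et al. (2022a) introduced predictors that are competitive for many losses at once. The standard construction combines multiaccuracy with a form of calibration (Gopalan et al., 2023). For $m$ classes and generalized linear losses, Hu, Tian and Yang (2026) use about $\varepsilon^{-(m+1)}$ samples. Hu and Vadhan (2025) show that calibrated multiaccuracy against general vector-valued tests has exponential complexity. Our comparators are classifiers, which take only $m$ values, and our upper bound uses this fact.

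**Multi-class calibration.** Decision calibration needs only polynomially many samples (Zhao et al., 2021). Gopalan, Hu and Rothblum (2024) show that auditing it is hard, and they give an $m^{O(1/\varepsilon)}$ auditor for smooth one-dimensional projections. Hardness of auditing does not imply hardness of omniprediction, because the learner chooses its own predictor and that predictor need not be calibrated. Peng (2025) and Fishelson et al. (2025) achieve calibration without a comparator class in $m^{\mathrm{poly}(1/\varepsilon)}$ rounds.

**Tools.** The algorithm uses standard boosting (Trevisan et al., 2009; Hébert-Johnson et al., 2018) with low-degree calibration tests (Gopalan et al., 2022b). Replacing a posterior by a few samples from it is familiar from signaling (Cheng et al., 2015). Our entropy argument is that of correlation rounding (Raghavendra and Tan, 2012). The lower bounds use the inner-product protocol of Aaronson and Wigderson (2009), in the algebraic-geometry form of Rubinstein (2018), and the planted-constraint method of Feldman, Perkins and Vempala (2018).

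## 3 Preliminaries

**Notation.** Logarithms are natural unless marked. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_1$ are entrywise. For $s,u\in\mathbb F_2^n$, put $\chi_s(u)=(-1)^{\langle s,u\rangle}$ and $\widehat f(s)=\mathbb E_u f(u)\chi_s(u)$.

**Multi-class fair classification.** Let $(X,Y,A)\sim P$, with label $Y\in[m]$, $m\ge2$, and group $A\in\mathcal A$. The *outcome* is $O=(Y,A)$. It ranges over a set $\mathcal O$ of size $k=m|\mathcal A|$. A classifier $g$ predicts $\widehat Y\in[m]$ from $X$ and independent randomness. Its confusion matrix is $C(g)_{oj}=\mathbb P(O=o,\widehat Y=j)$. The benchmark is a class $\mathcal H$ of deterministic classifiers, together with their mixtures $\operatorname{conv}\mathcal H$.

**Tasks.** A *task* consists of matrices $R,D_1,\dots,D_K\in[-1,1]^{\mathcal O\times[m]}$ and a level $\xi\in[0,1]$. Its point on the in-processing frontier is

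$$F=\inf\{\langle R,C(h)\rangle:\ h\in\operatorname{conv}\mathcal H,\ |\langle D_i,C(h)\rangle|\le\xi\ \text{ for all } i\}.$$

A classifier is *$\varepsilon$-optimal* if its risk is at most $F+\varepsilon$ and it meets the constraints at level $\xi+\varepsilon$. Nothing is required for infeasible tasks.

This is the framework of Zhang et al. (2026), with the matrices rescaled. DP, EOP and EO fit after multiplication by the smallest probability of a conditioning event. We treat these base rates as known. Another example is *benefit parity*. For $W:[m]^2\to[0,1]$, it bounds

$$\mathrm{Disp}_W(g)=\big|\mathbb E[W(Y,\widehat Y)\mid A=0]-\mathbb E[W(Y,\widehat Y)\mid A=1]\big|.$$

Taking $W$ to be the identity matrix gives overall accuracy equality.

**Access to the data.** Fix a tolerance $\tau\in(0,1]$.

- A *statistical query* (SQ; Kearns, 1998) submits $\phi(x,o)\in[-1,1]$ and receives $\mathbb E\phi(X,O)$ to within $\tau$.
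- A *learner call* submits a cost $c(x,o,j)\in[-1,1]$ and receives some $h\in\mathcal H$ that minimizes $\mathbb E\,c(X,O,h(X))$ over $\mathcal H$ to within $\tau$.

A *black-box trainer* acquires hypotheses through learner calls, or by name at the price of one call each. Its queries and costs depend on $x$ only through the hypotheses already acquired. It finally *releases* an arbitrary randomized function of the values of the acquired hypotheses. If it makes $Q$ calls of all kinds, its *cost* is $Q/\tau$. Computation is free.

The release *$\varepsilon$-serves* a task if some classifier computed from it is $\varepsilon$-optimal. That classifier may be chosen with full knowledge of $P$.

**Scores.** A *score* $\hat p$ is a probability vector on $\mathcal O$, computed from $X$ and independent randomness. The *plug-in confusion matrix* is $\widehat C(g)_{oj}=\mathbb E[\hat p_o\mathbb I\{\widehat Y=j\}]$. It depends only on the unlabeled distribution.

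## 4 Limits of Training Once

Throughout this section, $\mathcal A=\{0,1\}$, $m$ is sufficiently large, and $c>0$ is a small absolute constant. Proofs are in Appendix A.

**Theorem 4.1 (Any release, any post-processor).**

(i) Let $L$ be a power of two with $m\le L\le m^{c\log m}$. There are a class $\mathcal H=\{h_1,\dots,h_L\}$, benefit matrices $W_1,\dots,W_L$, and distributions $P_1,\dots,P_L$ with groups of equal size, for which the following hold.

- Under $P_i$, the classifier $h_i$ has accuracy $3/8$ and $\mathrm{Disp}_{W_i}(h_i)=0$.
- For every black-box trainer of cost at most $L^{1/4}/m^2$, there are an index $i$ and valid answers under $P_i$ such that, with probability at least $0.9$, every classifier $g$ computed from the release satisfies

$$\mathbb P(\widehat Y=Y)\le 3\,\mathrm{Disp}_{W_i}(g)+O(1/\log m).$$

(ii) Let $m^{-1/300}\le\varepsilon\le1/500$. A black-box trainer that $\varepsilon$-serves all tasks with probability at least $1/2$, for every $P$ and $\mathcal H$, has cost at least

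$$m^{\,c\log m/(\sqrt\varepsilon\,\log(1/\varepsilon))}.$$

In part (i), the trainer knows everything except $i$. Given the criterion $W_i$, in-processing solves the task at polynomial cost.

**Proof Sketch.** A hidden parity of the features is correlated with the group. The criterion rewards a prediction that certifies this parity to be odd, and the label contains enough information to check the certificate. Predictions and labels of $\log m$ bits suffice for parities of $\log^2m$ bits. The useful hypothesis reads a private bit that cancels the correlation wherever it issues a certificate. As a result, it looks like a decoy to every call that has not already found the parity. $\square$

The next theorem drops the black-box restriction. It requires instead that decisions approximately follow the score.

**Definition 4.2.** A score is an *$\varepsilon$-omnipredictor* for $(P,\mathcal H)$ if, for every utility $U\in[-1,1]^{\mathcal O\times[m]}$, some prediction $\widehat Y$ computed from $(X,\hat p)$ satisfies

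$$\mathbb E\Big[\max_j\langle\hat p,U(\cdot,j)\rangle-\langle\hat p,U(\cdot,\widehat Y)\rangle\Big]\le\varepsilon,\tag{O1}$$

$$\mathbb E\,U(O,\widehat Y)\ge\sup_{h\in\mathcal H}\mathbb E\,U(O,h(X))-\varepsilon.\tag{O2}$$

The usual definition asks for an exact best response in (O1). Ours is weaker. It also admits arbitrary tie-breaking and the softmax rule of Zhang et al. (2026) at temperature at most $\varepsilon/\log m$.

*Learning parity with noise* (LPN) in dimension $n$ asks to distinguish uniformly random pairs $(u,a)\in\mathbb F_2^n\times\mathbb F_2$ from pairs with $a=\langle s,u\rangle+\mathrm{Bernoulli}(1/4)$, for a uniformly random secret $s$.

**Theorem 4.3 (Omniprediction).** Let $\varepsilon_0=10^{-9}$. Each statement below holds for an explicit class $\mathcal H$ of at most $m$ classifiers. Consider algorithms that, for every $P$, output an $\varepsilon_0$-omnipredictor with probability at least $2/3$.

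(i) An SQ algorithm needs $2^{m^c}$ queries or tolerance below $m^{-c\log m}$, even if its queries read all of $X$.

(ii) Suppose an algorithm with access to samples runs in time $t(m)$, and its score can be evaluated in time $t(m)$. Then LPN in every dimension $n\le c\log^2m$ can be solved in time $t(m)\,\mathrm{poly}(m)$, with success probability at least $0.6$ in each case.

A polynomial $t$ would thus solve LPN in time $2^{O(\sqrt n)}$. The best known time is $2^{O(n/\log n)}$ (Blum et al., 2003). If that bound is optimal, then $t(m)\ge m^{\Omega(\log m/\log\log m)}$.

**Proof Sketch.** A few easy tasks force the score to put substantial mass on certain outcomes. Under a planted distribution, a hidden task penalizes exactly this behavior on a set that the learner cannot recognize. $\square$

## 5 Methodology

We now match these bounds at constant error. Proofs are in Appendix B.

### 5.1 One Score for All Tasks

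**Definition 5.1.** A score is *$\varepsilon$-universal* for $(P,\mathcal H)$ if:

- (U1) every classifier $g$ computed from $\hat p$ alone satisfies $\|\widehat C(g)-C(g)\|_1\le\varepsilon$;
- (U2) for every $h\in\mathcal H$, some such $g$ satisfies $\|\widehat C(g)-C(h)\|_1\le\varepsilon$.

**Proposition 5.2.** Let $\hat p$ be $\varepsilon$-universal. For every feasible task, the plug-in problem

$$\min_g\ \langle R,\widehat C(g)\rangle\quad\text{s.t.}\quad|\langle D_i,\widehat C(g)\rangle|\le\xi+\varepsilon,\quad i\in[K],$$

over classifiers computed from $\hat p$, is feasible. Every solution accurate to $\varepsilon'$ in the objective and the constraints is $(2\varepsilon+\varepsilon')$-optimal. In particular, $\hat p$ is a $2\varepsilon$-omnipredictor.

This is the problem addressed by the post-processors of Xian and Zhao (2024) and Zhang et al. (2026). It remains to train the score.

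Let $p$ map features to probability vectors on $\mathcal O$. The *advantage* of a test $\phi(x,o)\in[-1,1]$ is

$$\mathrm{adv}_p(\phi)=\mathbb E\Big[\phi(X,O)-\sum_op_o(X)\phi(X,o)\Big].$$

For $z\in\mathcal O^\ell$, write $p^\ell(z\mid x)=\prod_{d\le\ell}p_{z_d}(x)$.

**Algorithm 1.** Set $\ell=\lceil8\log m/\varepsilon^2\rceil$ and $\alpha=\varepsilon/(32km)$. Start with $p$ uniform.

1. For each $o\in\mathcal O$, $j\in[m]$ and sign $\varsigma$, call the learner at tolerance $\alpha$ with the cost
$$c(x,o',j')=-\varsigma\,\mathbb I\{j'=j\}\big(\mathbb I\{o'=o\}-p_o(x)\big).$$
From its answer $h$, form the test $\phi(x,o')=\varsigma\,\mathbb I\{o'=o,\ h(x)=j\}$.
2. Estimate the array $\Delta(z,o)=\mathbb E[p^\ell(z\mid X)(\mathbb I\{O=o\}-p_o(X))]$ by $\widetilde\Delta$, with $\|\widetilde\Delta-\Delta\|_1\le\alpha$. Form the test $\phi(x,o)=\sum_zp^\ell(z\mid x)\operatorname{sign}\widetilde\Delta(z,o)$.
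3. Estimate the advantage of each test to within $\alpha$. If some test $\phi$ has estimate at least $2\alpha$, multiply $p_o(x)$ by $e^{\alpha\phi(x,o)}$, normalize, and return to Step 1.
4. Otherwise, let $Z\sim p^\ell(\cdot\mid X)$. Estimate the joint law $\mu$ of $(Z,O)$ by $\tilde\mu\ge0$, with $\|\tilde\mu-\mu\|_1\le\alpha$. Release $\hat p\propto\tilde\mu(Z,\cdot)$, using the uniform vector if that row is zero.

The released score depends on an individual only through $\ell$ simulated outcomes.

**Theorem 5.3.** For every $P$, $\mathcal H$ and $\varepsilon\in(0,1)$, Algorithm 1 is a black-box trainer that releases an $\varepsilon$-universal score. It makes $\mathrm{poly}(k/\varepsilon)$ learner calls at tolerance $\varepsilon/(32km)$, and its total cost is $k^{O(\log m/\varepsilon^2)}$. If its SQs are answered from samples, it succeeds with probability $1-\delta$ using $k^{O(\log m/\varepsilon^2)}\log(2/\delta)$ samples, arithmetic operations and hypothesis evaluations, apart from the learner calls.

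### 5.2 One Score for Listed Tasks

The next result applies the outcome-indistinguishability method of Gopalan et al. (2023).

**Theorem 5.4.** Given $L$ tasks with at most $K$ constraints each, a black-box trainer can $\varepsilon$-serve all of them. It uses $\mathrm{poly}(L,K,k,1/\varepsilon)$ time and calls, at tolerance $1/\mathrm{poly}(k/\varepsilon)$. It releases one deterministic score $p$. For each feasible task, it finds an $\varepsilon$-optimal mixture of rules of the form $x\mapsto\arg\min_j\sum_op_o(x)M_{oj}$.

A grid of $O(1/\varepsilon)$ levels covers an entire frontier. The DP, EOP and EO frontiers can therefore be attained together in time polynomial in $k$, $1/\varepsilon$ and the inverse base rates.

**Corollary 5.5.** Fix $\varepsilon\le1/20$ and two groups, and let $m$ be large. Consider the least cost at which a black-box trainer can $\varepsilon$-serve an arbitrary list of $L\ge2m$ tasks, each with $\mathrm{poly}(m)$ constraints. With $L_*=\min\{L,m^{\log m}\}$, this cost lies between $L_*^{\Omega(1)}/m^2$ and $L_*^{O(1)}$.

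## 6 Discussion

**Samples versus time.** Both alternatives in Theorem 4.3(i) occur. Algorithm 1 has quasi-polynomial query count and inverse tolerance. Applying Theorem 5.4 to a net of all cost matrices gives an omnipredictor with polynomial inverse tolerance and exponentially many queries.

**Limitations.** The complexity is determined at constant error. As a function of $\varepsilon$, the exponent lies between roughly $\varepsilon^{-1/2}$ and $\varepsilon^{-2}$, and we do not close this gap. The lower bounds are unconditional only in the query models, and their constants are far too large to be practical.

Theorem 5.3 concerns bounded matrices. Worst-class EO needs a rescaling by a factor of at least $k$, so Theorem 5.4 is the useful result for that criterion. The hard criteria in Theorem 4.1 are benefit-parity constraints. By Theorem 5.4, no short list of criteria can be hard.

## 7 Conclusion

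With many classes, the choice of training phase has a provable cost. A criterion known during training can be handled in polynomial time. One score can match in-processing for every bounded linear criterion chosen afterwards, but at constant error its training cost is $m^{\Theta(\log m)}$.

## A Proofs for Section 4

Fix a distinguished label $\bot\in[m]$.

### A.1 Useful Lemmas

The first two lemmas restate the protocol of Aaronson–Wigderson and Rubinstein in the form we need. The symbol $*$ denotes the coordinatewise product.

**Lemma A.1.** Let $q=2^{12}$, let $r\ge1$ be a power of $64$, and let $T=36r$. There are an injective linear map $\mathrm{Enc}:\mathbb F_q^r\to\mathbb F_q^T$, a subspace $\Pi\subseteq\mathbb F_q^T$ of dimension at most $6r+1$, and a linear map $\mathrm{val}:\Pi\to\mathbb F_q$ such that:

- every nonzero word of $\Pi$ has at most $T/6$ zeros;
- for all $s,u$, the word $\mathrm{Enc}(s)*\mathrm{Enc}(u)$ lies in $\Pi$ and has value $\langle s,u\rangle$.

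*Proof.* The tower of Garcia and Stichtenoth (1996) contains a function field over $\mathbb F_q$ of genus at most $r$ with more than $63r$ rational places. Choose distinct rational places $\mathfrak p_\infty,\mathfrak p_1,\dots,\mathfrak p_r,\mathfrak q_1,\dots,\mathfrak q_T$.

The divisor $3r\mathfrak p_\infty-\sum_i\mathfrak p_i$ has degree $2r$, which is at least twice the genus. By Riemann–Roch, evaluation at $\mathfrak p_1,\dots,\mathfrak p_r$ maps $\mathcal L(3r\mathfrak p_\infty)$ onto $\mathbb F_q^r$. Fix a linear right inverse $u\mapsto f_u$, and set $\mathrm{Enc}(u)=(f_u(\mathfrak q_t))_t$.

Let $\Pi$ consist of the evaluations of $\mathcal L(6r\mathfrak p_\infty)$ at $\mathfrak q_1,\dots,\mathfrak q_T$. This space has dimension at most $6r+1$, and a nonzero function in it has at most $6r$ zeros. Evaluation is therefore injective, and $\mathrm{val}(f)=\sum_if(\mathfrak p_i)$ is well defined on $\Pi$. Finally, $f_sf_u\in\mathcal L(6r\mathfrak p_\infty)$ has value $\sum_is_iu_i$. $\square$

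The map $\mathrm{Enc}$ can be constructed in time $\mathrm{poly}(r)$ (Shum et al., 2001). We identify $\mathbb F_q$ linearly with $\mathbb F_2^{12}$. For $s,u\in\mathbb F_2^{rw}$, split into $w$ rows of length $r$, define

$$E_t(u)=(\mathrm{Enc}(u_i)_t)_{i\le w}\in\mathbb F_2^{12w},\qquad\pi_s(u)=\sum_{i\le w}\mathrm{Enc}(s_i)*\mathrm{Enc}(u_i)\in\Pi.\tag{1}$$

The map $\pi_s$ is $\mathbb F_2$-linear, and $\mathrm{val}(\pi_s(u))=\langle s,u\rangle\in\mathbb F_2$. The coordinate $\pi_s(u)_t$ can be computed from $s$, $t$ and $E_t(u)$.

**Lemma A.2.** There is $c_1>0$ such that, for large $m$ and every $n\le c_1\log^2m$, the following objects exist:

- integers $T=\Theta(\log m)$ and $v$, with $3^T\le m$ and $T2^v\le m/3$;
- an injective map $E=(E_1,\dots,E_T):\mathbb F_2^n\to(\mathbb F_2^v)^T$;
- a set $J$ of at most $m/3$ *certificates*;
- predicates $V_{s,j}:[T]\times\mathbb F_2^v\to\{0,1\}$, for $s\in\mathbb F_2^n$ and $j\in J$.

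With $\bar V_{s,j}(u)=T^{-1}\sum_tV_{s,j}(t,E_t(u))$, they satisfy:

(a) If $\langle s,u\rangle=1$, some certificate $j=\kappa_s(u)$ has $\bar V_{s,j}(u)=1$.

(b) If $\langle s,u\rangle=0$, then $\bar V_{s,j}(u)\le1/6$ for all $j\in J$. In this case set $\kappa_s(u)=\bot$.

(c) The value $\kappa_s(u)$ is determined by at most $(\log_2m)/20$ parities of $u$.

*Proof.* Let $r$ be the largest power of $64$ not exceeding $(\log_2m)/2000$. Put $w=\lfloor(\log_2m)/24\rfloor$ and $v=12w$. For small $c_1$ we have $n\le rw$, so we may pad with zeros and use (1).

Let $J=\{\pi\in\Pi:\mathrm{val}(\pi)=1\}$. The predicate $V_{s,j}(t,E_t(u))$ checks whether $j_t=\pi_s(u)_t$. For (a), take $j=\pi_s(u)$. For (b), the word $j-\pi_s(u)$ is nonzero, so it has at most $T/6$ zeros. For (c) and the size of $J$, the dimension of $\Pi$ over $\mathbb F_2$ is at most $84r\le(\log_2m)/20$. $\square$

The next lemma hides a useful hypothesis among decoys. Let $n\ge10$, $m\ge170$ and $N=2^{\lfloor n/5\rfloor}$. Fix a Markov kernel $M$ from $\mathbb F_2^n$ to $[m]\setminus\{\bot\}$. Fix also maps $\kappa_s:\mathbb F_2^n\to[m]$, one for each $s\in\mathbb F_2^n$, each determined by at most $n/100$ parities.

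Given $s_1,\dots,s_N$, let $X=(u,\omega)\in\mathbb F_2^n\times\{0,1\}^N$. Define $h_i(X)=\kappa_{s_i}(u)$ if $\omega_i=1$, and $h_i(X)=\bot$ otherwise. Let $\mathcal H=\{h_1,\dots,h_N\}$, and define $P_i$ as follows.

- The vector $u$ is uniform, and $\mathbb P(A=0\mid u)=\frac12+\frac14\chi_{s_i}(u)$.
- Given $(u,A)$, the variables $Y,\omega_1,\dots,\omega_N$ are independent.
- If $A=0$ then $Y\sim M(\cdot\mid u)$. If $A=1$ then $Y=\bot$.
- The bits $\omega_{i'}$ with $i'\ne i$ are fair, while $\mathbb P(\omega_i=1\mid u,A=a)=1/(4\,\mathbb P(A=a\mid u))$.

In particular,

$$P_i(\omega_i=1,\ A=a\mid u)=\tfrac14\quad\text{for all }u,a.\tag{2}$$

**Lemma A.3.** There are nonzero $s_1,\dots,s_N$ with the following property. For every black-box trainer of cost at most $N^{1/4}/m^2$, there are an index $i$ and valid answers under $P_i$ for which, with probability at least $0.9$, it never acquires $h_i$. In that event, every classifier computed from the release has the confusion matrix of a classifier that depends only on $u$.

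*Proof.* **(Choice of secrets.)** Let $\mathcal V_s$ be the span of the parities that determine $\kappa_s$. Then $|\mathcal V_s|\le\Lambda:=2^{n/100}$. Say that $z\in\mathbb F_2^n$ *hits* $i$ if $s_i+z\in\mathcal V_{s_e}$ for some $e\ne i$.

Draw the secrets independently and uniformly. For indices $i',e,e'$ all different from $i$, the event

$$s_i\in s_{i'}+\mathcal V_{s_e}+\mathcal V_{s_{e'}}\tag{3}$$

has probability at most $\Lambda^22^{-n}$. Since $(N^4\Lambda^2+N)2^{-n}<1$, we can fix nonzero secrets for which no event (3) occurs.

Each $z$ then hits at most two indices. Indeed, suppose it hits distinct $i_1,i_2,i_3$, with witnesses $e_1,e_2,e_3$. One of $i_1,i_2$, say $i_1$, differs from $e_3$. Then (3) holds for $(i,i',e,e')=(i_1,i_3,e_1,e_3)$, a contradiction.

**(The reference run.)** Define $P_0$ like $P_i$, except that $A,\omega_1,\dots,\omega_N$ are fair bits, independent of each other and of $u$. Fix the trainer's coins. Answer its calls with exact expectations and lowest-index exact minimizers under $P_0$. Let $I$ be the set of acquired indices, so $|I|\le Q$. Every query and cost in this run depends on $(X,O)$ only through $(u,\omega_I,O)$.

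For a function $\phi$ of $(X,O)$, put

$$d_\phi(u)=\mathbb E_0[\phi\mid u,A=0]-\mathbb E_0[\phi\mid u,A=1].$$

If $\phi$ does not depend on $\omega_i$, then

$$\mathbb E_i\phi-\mathbb E_0\phi=\tfrac14\widehat{d_\phi}(s_i).\tag{4}$$

Form a list containing every SQ of the run. For each cost $c$ of the run, add the functions $c(\cdot,j)$ for $j\in[m]$ and $c(\cdot,h_e)$ for $e\in I$. The list has at most $Q(Q+m)\le2Q^2m$ members.

Let $\mathcal F$ be the set of $z$ such that $|\widehat{d_\phi}(z)|>\tau/(m\Lambda)$ for some listed $\phi$. Since $|d_\phi|\le2$, Parseval's identity gives $|\mathcal F|\le8Q^2m^3\Lambda^2/\tau^2$.

Call $i$ *good* if $i\notin I$ and no element of $\mathcal F$ hits $i$. Using $\Lambda^2\le N^{1/2}$, the number of indices that are not good is at most

$$Q+2|\mathcal F|\le17Q^2m^3\Lambda^2/\tau^2\le17N/m\le N/10.$$

**(Validity.)** Let $i$ be good. Then $s_i+z\notin\mathcal F$ for every $e\ne i$ and $z\in\mathcal V_{s_e}$, including $z=0$. By (4), every SQ answer is valid under $P_i$.

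For a cost $c$, we claim that $|\mathbb E_ic(\cdot,h_e)-\mathbb E_0c(\cdot,h_e)|\le\tau/4$ for every $e$. There are three cases.

- If $e\in I$, the function $c(\cdot,h_e)$ is listed, and (4) applies.
- If $e\notin I\cup\{i\}$, put $\beta_j(u)=P_0(h_e=j\mid u)$. Independence of $\omega_e$ gives $d_{c(\cdot,h_e)}=\sum_j\beta_j\,d_{c(\cdot,j)}$. Each $\widehat{\beta_j}$ is supported on $\mathcal V_{s_e}$ and bounded by $1$. By (4), the difference is at most
$$\tfrac14\sum_{j\in[m]}\sum_{z\in\mathcal V_{s_e}}\big|\widehat{d_{c(\cdot,j)}}(s_i+z)\big|\le\tau/4.$$
- If $e=i$, write $c(\cdot,h_i)=c(\cdot,\bot)+\omega_i\,[c(\cdot,\kappa_{s_i}(u))-c(\cdot,\bot)]$. Equation (2) also holds under $P_0$, so the second term has the same mean under both laws. The first term is listed, and (4) applies.

Every learner answer is therefore valid under $P_i$ as well.

Averaging over the coins, some $i$ is good with probability at least $0.9$. Under this $P_i$, give the reference answer whenever it is valid. When $i$ is good, the trainer follows the reference run and does not acquire $h_i$. Its release is then a randomized function of $(u,\omega_I)$, and $\omega_I$ is independent of $(u,O)$. $\square$

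### A.2 Complete Proof of Theorem 4.1

**Part (i).** Take $n=5\log_2L$, so that $N=L$. For small $c$, Lemma A.2 applies, and $(\log_2m)/20\le n/100$.

Embed the *messages* $[T]\times\mathbb F_2^v$, the certificates $J$ and the label $\bot$ disjointly in $[m]$. Let $M(\cdot\mid u)$ be uniform on the $T$ messages $(t,E_t(u))$, and apply Lemma A.3. The groups have equal size because $s_i\ne0$.

For a message $y$ and a certificate $j$, define

$$W_i(y,j)=V_{s_i,j}(y),\qquad W_i(\bot,j)=\tfrac12,\qquad W_i(\bot,\bot)=\tfrac16.$$

Set all other entries to zero.

**(The benchmark.)** The classifier $h_i$ issues a certificate exactly when $\omega_i=1$ and $\langle s_i,u\rangle=1$. By (2), this has probability $1/4$ within each group, and the certificate always passes. The mean benefit is $1/4$ in group $0$, and $\frac14\cdot\frac12+\frac34\cdot\frac16=\frac14$ in group $1$. The accuracy is $\mathbb P(A=1,h_i=\bot)=3/8$.

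**(Classifiers of $u$.)** Let $g$ depend only on $u$. Consider the mean of $(-1)^{A+1}W_i(Y,\widehat Y)$ given $u$ and $\widehat Y$.

- If $\widehat Y\in J$ and $\langle s_i,u\rangle=1$, it is at least $\frac34\cdot\frac12-\frac14>0$.
- If $\widehat Y\in J$ and $\langle s_i,u\rangle=0$, it is at least $\frac14\cdot\frac12-\frac34\cdot\frac16=0$.
- If $\widehat Y=\bot$, it equals $\mathbb P(A=1\mid u)/6$.
- Otherwise it is zero.

Since the groups have equal size,

$$\mathrm{Disp}_{W_i}(g)=2\,\big|\mathbb E(-1)^{A+1}W_i(Y,\widehat Y)\big|\ge\tfrac13\,\mathbb P(\widehat Y=Y=\bot).$$

The probability of correctly predicting a message is at most $1/T$. The accuracy of $g$ is therefore at most $3\,\mathrm{Disp}_{W_i}(g)+1/T$. Lemma A.3 completes part (i).

**Part (ii).** Put $b=\lfloor(500\varepsilon)^{-1/2}\rfloor$ and $w=\lfloor(\log_2m)/48\rfloor$. Let $r$ be the largest power of $64$ not exceeding $\log m/(500\log(b+1))$. The range of $\varepsilon$ ensures $b,r\ge1$. Set $T=36r$ and

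$$n=brw=\Omega\!\left(\frac{\log^2m}{\sqrt\varepsilon\,\log(1/\varepsilon)}\right).$$

Split $s,u\in\mathbb F_2^n$ into $b$ pieces $s^l,u^l$ of length $rw$. Write $y^l=\pi_{s^l}(u^l)$ as an integer array in $(\{0,1\}^{12})^T$.

The kernel $M$ draws $t\in[T]$ and $l,l'\in[b]$ independently and uniformly. It outputs the message $(t,l,l',E_t(u^l),E_t(u^{l'}))$. There are at most $Tb^22^{24w}<m$ messages.

A certificate is an array $j\in(\{0,\dots,b\}^{12})^T$ whose reduction modulo $2$ is a word of $\Pi$ with value $1$. There are at most $(b+1)^{432r}<m$ certificates. Embed the messages in $[m]\setminus\{\bot\}$, and likewise the certificates. The two images may overlap.

Set $\kappa_s(u)=\sum_ly^l$ if $\langle s,u\rangle=1$, and $\kappa_s(u)=\bot$ otherwise. This value is determined by $432rb$ parities, which is at most $n/100$ for large $m$. Lemma A.3 therefore applies.

From $s$, a certificate $j$ and a message, one can compute

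$$G_{s,j}=\tfrac1{12}\big\langle j_t/b-y_t^l,\ j_t/b-y_t^{l'}\big\rangle\in[-1,1].$$

Its mean under $M(\cdot\mid u)$ is

$$\frac1{12b^2T}\sum_t\Big\|j_t-\sum_ly_t^l\Big\|_2^2\ \ge\ 0.$$

This mean vanishes for $j=\kappa_s(u)$. If $\langle s,u\rangle=0$, then $j$ and $\sum_ly^l$ reduce to distinct words of $\Pi$. They differ in at least $5T/6$ positions, so the mean is at least $\gamma:=1/(15b^2)$.

Under $P_i$, give a certificate $j$ the utility

$$U=\gamma\big(\mathbb I\{A=0\}-\tfrac14\big)-G_{s_i,j}\,\mathbb I\{A=0\}.$$

Give utility zero to other predictions and to impossible outcomes.

Given $u$, the mean utility of a certificate is at most $0$ if the parity is odd, and at most $\gamma/2-3\gamma/4$ if it is even. Every classifier of $u$ thus has mean utility at most $0$. By (2), the classifier $h_i$ has mean utility $\gamma/16$.

For the unconstrained task $R=-U/2$, the gap is $\gamma/32=1/(480b^2)>\varepsilon$. By Lemma A.3, the cost must exceed $N^{1/4}/m^2=2^{\Omega(n)}$. $\square$

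### A.3 Useful Lemmas for Theorem 4.3

Write $\varepsilon=\varepsilon_0$. Let $3^T\le m$ and $T2^v<m$, and let $X\in(\mathbb F_2^v)^T$. Embed the messages $[T]\times\mathbb F_2^v$ in $[m]\setminus\{\bot\}$.

We consider distributions in which $Y=(t,X_t)$ for an independent uniform $t$ when $A=0$, and $Y=\bot$ when $A=1$. Such a distribution is *neutral* if $A$ is a fair bit independent of $X$.

Write $\hat p(t,y)$ for the score of the outcome $((t,y),0)$, and set

$$\Gamma=\sum_t\hat p(t,X_t).$$

Interpret predictions as vectors through a surjection $[m]\to\{0,\pm1\}^T$ that sends $\bot$ to $0$. The class $\mathcal H$ consists of the constant $\bot$ and the $2^v$ classifiers $h_\rho(x)=(\chi_\rho(x_t))_t$, for $\rho\in\mathbb F_2^v$.

**Lemma A.4.** Under a neutral distribution, every $\varepsilon$-omnipredictor has $\mathbb P(\Gamma\ge11/30)\ge0.95$.

*Proof.* Fix $\rho$. For $j\in\{0,\pm1\}^T$, define

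$$U(o,j)=\tfrac12\sum_{t,y}\mathbb I\{o=((t,y),0)\}\,j_t\,\chi_\rho(y)-\frac{\|j\|_1}{5T}.$$

Let $\widehat Y$ satisfy (O1) and (O2). Call a coordinate $t$ *correct* if $\widehat Y_t=\chi_\rho(X_t)$.

A correct coordinate contributes $1/(20T)$ to the conditional mean utility. Any other coordinate contributes at most $0$. Comparing with $h_\rho$ in (O2), the expected number of incorrect coordinates is at most $20\varepsilon T$.

Put

$$e_{t,\rho}=\frac2{5T}-\chi_\rho(X_t)\sum_y\hat p(t,y)\chi_\rho(y).$$

Replacing a correct coordinate by $0$ changes the plug-in utility by $e_{t,\rho}/2$. Hence (O1) gives $\mathbb E\sum_{t\text{ correct}}(e_{t,\rho})_+\le2\varepsilon$.

Call $t$ *light* if $\sum_y\hat p(t,y)\le\varepsilon^{-1/2}/T$. A light coordinate has $e_{t,\rho}\le(1+\varepsilon^{-1/2})/T$. Therefore

$$\mathbb E\sum_{t\text{ light}}(e_{t,\rho})_+\le2\varepsilon+20\varepsilon(1+\varepsilon^{-1/2})\le42\sqrt\varepsilon.$$

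Lightness does not depend on $\rho$, and the average of $e_{t,\rho}$ over $\rho$ is $2/(5T)-\hat p(t,X_t)$. At most $\sqrt\varepsilon\,T$ coordinates are not light. By Jensen's inequality,

$$\mathbb E\big(\tfrac25-\Gamma\big)_+\le\mathbb E\sum_t\Big(\frac2{5T}-\hat p(t,X_t)\Big)_+\le43\sqrt\varepsilon.$$

Markov's inequality gives $\mathbb P(\Gamma<11/30)\le1290\sqrt\varepsilon<0.05$. $\square$

**Lemma A.5.** Let $V_j$, $j\in J$, be fewer than $m$ predicates on messages, and put $\bar V_j(x)=T^{-1}\sum_tV_j(t,x_t)$. Let $\mathcal G$ be a set on which $\max_j\bar V_j=1$. Suppose that, outside a set of probability at most $\varepsilon$,

$$\mathbb P(A=0\mid x)\,\max_j\bar V_j(x)\le\begin{cases}1/4,&x\in\mathcal G,\\1/3,&x\notin\mathcal G.\end{cases}$$

Then every $\varepsilon$-omnipredictor has $\mathbb P(X\in\mathcal G,\ \Gamma\ge11/30)\le55\varepsilon$.

*Proof.* Embed $J$ in $[m]\setminus\{\bot\}$. Regard $V_j$ as a function of the outcomes $((t,y),0)$, extended by zero to all other outcomes. Set $U(o,j)=V_j(o)-1/3$ for $j\in J$, and $U(o,j)=0$ otherwise. Let $\widehat Y$ satisfy (O1) and (O2).

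Outside the exceptional set, a prediction in $J$ has conditional mean utility at most $-\mathbb I\{x\in\mathcal G\}/12$. The exceptional set contributes at most $\varepsilon$ to the mean utility. Comparing with the constant $\bot$ in (O2) gives

$$\mathbb P(X\in\mathcal G,\ \widehat Y\in J)\le12\cdot2\varepsilon+\varepsilon=25\varepsilon.$$

If $X\in\mathcal G$, some $j\in J$ has plug-in utility at least $\Gamma-1/3$. By (O1),

$$\mathbb P(X\in\mathcal G,\ \Gamma\ge11/30,\ \widehat Y\notin J)\le30\varepsilon.$$

Adding the two bounds proves the lemma. $\square$

### A.4 Complete Proof of Theorem 4.3

**Part (i).** Take $T=v=\lfloor(\log_2m)/2\rfloor$ and $B=2^{v-1}$. For a subgroup $\mathcal C\subseteq\{\pm1\}^T$, let $\mathcal C^\perp$ be the family of sets $S\subseteq[T]$ with $\prod_{t\in S}j_t=1$ for all $j\in\mathcal C$. By the Gilbert–Varshamov bound, there are an absolute constant $\delta>0$ and a subgroup $\mathcal C$ with $|\mathcal C|\le2^{T/100}$ such that every nonempty $S\in\mathcal C^\perp$ has $|S|\ge\delta T$.

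**(Planted distributions.)** Let $s=(s_{t,y})$, for $t\in[T]$ and $y\in\mathbb F_2^{v-1}$, be independent uniform signs. For $(y,\beta)\in\mathbb F_2^{v-1}\times\mathbb F_2$, put $\sigma_t(y,\beta)=(-1)^\beta s_{t,y}$. Let $\nu_s$ be the uniform distribution on

$$\mathcal G=\{x:(\sigma_t(x_t))_t\in\mathcal C\}.$$

Each $\sigma_t$ is balanced. Hence the density of $\nu_s$ with respect to the uniform distribution $\nu_0$ is

$$\frac{2^T}{|\mathcal C|}\,\mathbb I\{x\in\mathcal G\}=\sum_{S\in\mathcal C^\perp}\prod_{t\in S}\sigma_t(x_t).\tag{5}$$

Under $P_s$, the bit $A$ is fair. Given $A=0$ we draw $X\sim\nu_0$, and given $A=1$ we draw $X\sim\frac34\nu_0+\frac14\nu_s$. Let $P_0$ be the neutral distribution with $X\sim\nu_0$.

Apply Lemma A.5 to $P_s$, with $J=\mathcal C$ and $V_j(t,y)=\mathbb I\{\sigma_t(y)=j_t\}$. On $\mathcal G$, we have $\mathbb P(A=0\mid x)\le1/4$ for large $T$. Off $\mathcal G$, this probability equals $4/7$. The hypothesis of the lemma can thus fail only when $x\notin\mathcal G$ and $\max_j\bar V_j(x)>7/12$. By Hoeffding's inequality, this has probability at most $2^{T/100}e^{-T/72}$, which is below $\varepsilon$ for large $m$.

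For a score, write $\psi(x)=\mathbb P(\Gamma\ge11/30\mid X=x)$. The feature law under $P_s$ dominates $\nu_s/8$. Lemmas A.4 and A.5 give

$$\begin{aligned}&\text{an omnipredictor for }P_0\text{ has }\mathbb E_{\nu_0}\psi\ge0.95,\\&\text{an omnipredictor for }P_s\text{ has }\mathbb E_{\nu_s}\psi\le440\varepsilon.\end{aligned}\tag{6}$$

**(Indistinguishability.)** Fix a function $\phi$ of $x$ with $|\phi|\le1$, and let $f(s)=\mathbb E_{\nu_s}\phi-\mathbb E_{\nu_0}\phi$. By (5), $f$ is a multilinear polynomial in $s$ of degree at most $T$. Each nonempty $S\in\mathcal C^\perp$ contributes $B^{|S|}$ monomials, with coefficients of absolute value at most $B^{-|S|}$. All these monomials are distinct, so $\|f\|_2^2\le2^TB^{-\delta T}$.

Hypercontractivity states that $\|f\|_\lambda\le(\lambda-1)^{T/2}\|f\|_2$ for $\lambda\ge2$ (O'Donnell, 2014, Theorem 9.21). Take $\lambda=B^{\delta/2}/2$ and $\tau=B^{-\delta T/8}$. Then $\|f\|_\lambda\le\tau^2$, and so

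$$\mathbb P_s(|f(s)|>\tau)\le\tau^\lambda\le2^{-\lambda}.\tag{7}$$

Here $\lambda=m^{\Omega(1)}$ and $\tau=m^{-\Theta(\log m)}$.

**(Conclusion.)** Consider an algorithm with tolerance at least $\tau$ and $Q\le2^\lambda/10-1$ queries. Answer its queries exactly under $P_0$. With probability at least $2/3$, its score has $\mathbb E_{\nu_0}\psi\ge0.95$.

The mean of a query $\phi(x,o)$ differs between $P_s$ and $P_0$ by $f(s)/8$, where $f$ is formed from $\phi(\cdot,(\bot,1))$. Fix the coins, and apply (7) to the $Q$ queries and to $\psi$. For at least $90\%$ of all $s$, the answers are valid under $P_s$ and $\mathbb E_{\nu_s}\psi\ge\mathbb E_{\nu_0}\psi-\tau$. By (6), the algorithm fails on some $P_s$ with probability at least $0.6$, a contradiction.

**Part (ii).** Use $T$, $v$ and $E$ from Lemma A.2. Convert each LPN sample $(u,a)$ into $X=E(u)$ and $A=a$, and generate $Y$ as in Section A.3. Run the algorithm on these samples.

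If the bits $a$ are uniform, the distribution is neutral. By Lemma A.4, an omnipredictor has $\mathbb P(\Gamma\ge11/30)\ge0.95$.

If they are noisy parities with $s\ne0$, take $\mathcal G=\{E(u):\langle s,u\rangle=1\}$ and the predicates $V_{s,j}$. The product in Lemma A.5 equals $1/4$ on $\mathcal G$ and is at most $\frac34\cdot\frac16$ elsewhere on the support. Since $\mathbb P(X\in\mathcal G)=1/2$, an omnipredictor has $\mathbb P(\Gamma\ge11/30)\le1/2+55\varepsilon$.

We estimate this probability by evaluating the score on a constant number of fresh points $E(u)$, and compare the estimate with $3/4$. In each case the decision is correct with probability at least $0.6$. Dimensions $n<10$, where $s=0$ is not negligible, are solved by exhaustive search. $\square$

## B Proofs for Section 5

### B.1 Proof of Proposition 5.2

Property (U2) extends to $\operatorname{conv}\mathcal H$ by taking mixtures. The task matrices have entries in $[-1,1]$. Every feasible $h$ therefore yields a feasible point of the plug-in problem with objective at most $\langle R,C(h)\rangle+\varepsilon$. The plug-in optimum is thus at most $F+\varepsilon$.

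By (U1), passing from $\widehat C(g)$ to $C(g)$ changes the risk and each constraint by at most $\varepsilon$. This proves the first claim. For the last, take $K=0$, $R=-U$ and the pointwise best response. $\square$

### B.2 Useful Lemma

**Lemma B.1.** Whatever tests are supplied, Step 3 makes at most $2\log k/\alpha^2$ updates. When it stops, every current test has advantage at most $3\alpha$.

*Proof.* An update uses a test with advantage at least $\alpha$. By Hoeffding's lemma,

$$\log\sum_op_o(x)e^{\alpha\phi(x,o)}\le\alpha\sum_op_o(x)\phi(x,o)+\alpha^2/2.$$

Each update therefore lowers $-\mathbb E\log p_O(X)$ by at least $\alpha^2/2$. This quantity starts at $\log k$ and is nonnegative. The second claim follows from the stopping rule. $\square$

### B.3 Complete Proof of Theorem 5.3

Let $p$ be the final predictor. Given $X$, draw $\widetilde O\sim p(X)$ independently of $Z$ and $O$. Let $C^p(g)$ be the joint law of $\widetilde O$ and the prediction of $g$.

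**(Stopping conditions.)** In Step 1, the mean cost of $h$ is $-\varsigma\,(C(h)-C^p(h))_{oj}$, which is minus the advantage of its test. The learner has tolerance $\alpha$, and both signs are used. Lemma B.1 gives

$$\|C(h)-C^p(h)\|_1\le4km\alpha\quad\text{for all }h\in\operatorname{conv}\mathcal H.\tag{8}$$

The test of Step 2 has advantage $\langle\operatorname{sign}\widetilde\Delta,\Delta\rangle\ge\|\Delta\|_1-2\alpha$. Hence $\|\Delta\|_1\le5\alpha$. The array $\Delta$ is the difference between the laws of $(Z,O)$ and $(Z,\widetilde O)$. Every classifier $g$ computed from $Z$ therefore satisfies

$$\|C(g)-C^p(g)\|_1\le5\alpha.\tag{9}$$

**(Property U1.)** Write $\mu(z)$ and $\tilde\mu(z)$ for the row sums, and $\hat p(z)$ for the score when $Z=z$. For every $g$ computed from $Z$,

$$\begin{aligned}\|\widehat C(g)-C(g)\|_1&\le\sum_z\|\mu(z)\hat p(z)-\mu(z,\cdot)\|_1\\&\le\sum_z|\mu(z)-\tilde\mu(z)|+\|\tilde\mu-\mu\|_1\le2\alpha.\end{aligned}\tag{10}$$

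**(Property U2.)** Fix $h\in\mathcal H$. Since $h(X)$ takes at most $m$ values, the chain rule for mutual information gives

$$\sum_{d=1}^{\ell}I\big(h(X);Z_d\mid Z_{<d}\big)\le\log m.$$

Choose $d$ whose term is at most $(\log m)/\ell$. Let $g$ draw its prediction from the conditional law of $h(X)$ given $Z_{<d}$.

The triples $(Z_{<d},Z_d,h(X))$ and $(Z_{<d},\widetilde O,h(X))$ have the same law. The chosen term is therefore the Kullback–Leibler divergence of the law of $(Z_{<d},\widetilde O,h(X))$ from the law of $(Z_{<d},\widetilde O,g(Z))$. Pinsker's inequality and marginalization give

$$\|C^p(g)-C^p(h)\|_1\le\sqrt{2\log m/\ell}\le\varepsilon/2.$$

Combining this with (8), (9) and (10),

$$\|\widehat C(g)-C(h)\|_1\le\varepsilon/2+(4km+7)\alpha\le\varepsilon.$$

Finally, replace the prediction probabilities of $g$ by their conditional means given $\hat p$. This leaves $\widehat C(g)$ unchanged and gives a classifier computed from $\hat p$ alone.

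**(Complexity.)** There are at most $1+2\log k/\alpha^2$ rounds. Each makes $2km$ learner calls and $O(k^{\ell+1})$ SQs of tolerance at least $\alpha/k^{\ell+1}$. Step 4 needs $k^{\ell+1}$ further such SQs. Evaluating $p$ replays the updates, each in $k^{O(\ell)}$ operations, and reads $x$ only through acquired hypotheses. Hoeffding's inequality and a union bound allow all SQs to be answered from fresh samples within the stated bound. $\square$

### B.4 Proof of Theorem 5.4

For each task, and each $\rho$ in a grid of spacing $\varepsilon/4$ on $[-1,2]$ starting at $-1$, define

$$\Phi_\rho(C)=\max\Big\{\langle R,C\rangle-\rho,\ \max_i|\langle D_i,C\rangle|-\xi\Big\}.$$

This is a maximum of $2K+1$ bounded affine functions, and it is $1$-Lipschitz in $\|\cdot\|_1$.

Minimizing $\Phi_\rho(C^p(g))$ over all classifiers is a zero-sum game. Against any mixture of the affine functions, some rule $x\mapsto\arg\min_j\sum_op_o(x)M_{oj}$ is an exact best response. Run multiplicative weights for $O(\alpha^{-2}\log(K+2))$ rounds, with payoffs estimated to within $\alpha/4$. The uniform mixture $g_\rho$ of the responses is within $\alpha$ of the minimum (Freund and Schapire, 1999).

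Now modify Algorithm 1. Replace Step 2 by computing every $g_\rho$ for the current $p$, and form the tests

$$\phi(x,o')=\pm\,\mathbb I\{o'=o\}\,\mathbb P(g_\rho(x)=j)\quad\text{for all }o,j.$$

Release $p$ when Step 3 stops. By Lemma B.1, (8) holds and $\|C(g_\rho)-C^p(g_\rho)\|_1\le3km\alpha$. For every $h\in\operatorname{conv}\mathcal H$, it follows that

$$\Phi_\rho(C(g_\rho))\le\Phi_\rho(C(h))+8km\alpha=\Phi_\rho(C(h))+\varepsilon/4.$$

Estimate each left side to within $\varepsilon/4$, and choose the smallest $\rho$ whose estimate is at most $\varepsilon/2$. For a feasible task, the first grid point strictly above $F$ qualifies. The chosen point thus has $\rho\le F+\varepsilon/4$ and $\Phi_\rho(C(g_\rho))\le3\varepsilon/4$. Hence $g_\rho$ is $\varepsilon$-optimal. Lemma B.1 gives the resource bounds. $\square$

### B.5 Proof of Corollary 5.5

For the upper bound, use the cheaper of Theorem 5.4 and Theorem 5.3. The latter is run at error $\varepsilon/2$ and combined with Proposition 5.2.

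For the lower bound, apply Theorem 4.1(i) with the largest power of two not exceeding $\min\{L,m^{c\log m}\}$. Task $i$ has the 0–1 risk, level $\xi=0$, and the single constraint $D_{(y,a),j}=(-1)^aW_i(y,j)$. Under $P_i$ we have $|\langle D,C(g)\rangle|=\mathrm{Disp}_{W_i}(g)/2$.

An $\varepsilon$-optimal classifier would have disparity at most $0.1$ and accuracy at least $0.325$. Theorem 4.1(i) bounds its accuracy by $0.3+O(1/\log m)$, a contradiction for large $m$. $\square$
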